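# QUASI-NEWTON METHODS FOR CONSTRAINED NONLINEAR SYSTEMS: A SHORT PROOF OF THE MARINI–MORINI–PORCELLI COMPLEXITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marini, Morini and Porcelli proved that their nonmonotone Quasi-Newton method for convexly constrained systems, run with a summable sequence of linesearch tolerances, produces a small residual or a small steplength within $k_\dagger+k_*$ iterations, for two explicit integers $k_\dagger$ and $k_*$. We give a proof of a few lines that uses no auxiliary lemma and yields $k_\dagger+k_*-1$ under the same hypotheses. For all positive values of the two integers, the latter bound is attained on a scalar equation with suitably chosen parameters and iteration matrices.

**Keywords:** constrained nonlinear systems; Quasi-Newton methods; approximate norm descent; iteration complexity

## 1. Introduction.

This note concerns the iteration complexity of the method of Marini, Morini and Porcelli [6] for the problem

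$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, so that the projection onto it is defined, and $F:\Omega\to\mathbb R^n$ is continuous. In [6] the map $F$ is continuously differentiable and $\Omega$ has interior points, but neither property is needed for the bound.

The method belongs to the family of approximate norm descent procedures, which goes back to Li and Fukushima [5] and was developed for (1.1) by Morini, Porcelli and Toint [7]. These procedures allow $\|F\|$ to grow by a factor $1+\eta_k$ in one step, where $\sum_k\eta_k\le\eta<\infty$. Complexity bounds for other nonmonotone linesearches are given in [4] for smooth minimization and in [3] for unconstrained systems.

The main theorem of [6], Theorem 3.5, bounds the number of iterations needed to reach a small residual or a small steplength. The only proof we know is the original one. It first enumerates the *successful* indices $k_1<k_2<\cdots$, at which a sufficient decrease test with parameter $\alpha$ is passed. A recursion across the gaps between these indices then gives

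$$\|F(x_{k_m})\|\le(1-\alpha)^m e^{\eta}\|F(x_0)\|, \tag{1.2}$$

see [6, Lemma 3.1(i)] and its later use in [2, Lemma 1]. Finally, the iterations are divided into a successful set and an unsuccessful set, and the two sets are counted separately.

Our proof dispenses with the subsequence, the recursion for (1.2) and both counts. We look at one block of $k_\dagger$ *consecutive* iterations, fixed before the run starts. Unless the method stops, every iteration in this block is successful, and the block alone supplies all the required decrease. It is therefore irrelevant which earlier iterations were successful.

The ingredients that remain are known. The conflict between the two sides of the nonmonotone test is the idea of [6, Lemma 3.1(ii)], and the bound $e^\eta$ on the accumulated growth is that of [5, Lemma 2.1]. Each is derived below in one line. Cutting a run at an index beyond which the nonmonotone term is harmless is a device also used by Grapiglia and Sachs [4, Lemma 2.11].

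Section 2 recalls the algorithm. Section 3 contains the proof, followed by an independent construction showing that the resulting bound is attained.

### 1.1. Notations.

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the orthogonal projection onto $\Omega$, and $F_k$ for $F(x_k)$. Iteration $k\ge1$ is the one that produces $x_k$. References to statements in [6] follow its manuscript version.

## 2. The algorithm.

The method uses parameters $\alpha,\gamma,\epsilon_\ell,\sigma\in(0,1)$ and a sequence of tolerances $\{\eta_k\}$.

**Assumption 2.1.** *Each $\eta_k$ is positive, and $\sum_{k=0}^\infty\eta_k\le\eta<\infty$.*

A trial point $x$, generated from $x_k$ with steplength $\lambda$, is acceptable if it passes the sufficient decrease test

$$\|F(x)\|\le(1-\alpha(1+\lambda))\|F_k\|, \tag{2.1}$$

or the two-sided nonmonotone test

$$(1-\alpha\gamma\epsilon_\ell)\|F_k\|\le\|F(x)\|\le(1+\eta_k-\alpha\lambda)\|F_k\|. \tag{2.2}$$

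Algorithm 1 of [6] can then be stated as follows.

> **Algorithm 1.** Let $x_0\in\Omega$ with $F_0\neq0$. For $k=0,1,2,\dots$:
>
> 1. Choose an invertible $B_k\in\mathbb R^{n\times n}$ and solve $B_kp_k^{\rm QN}=-F_k$.
> 2. Let $d_k=P(x_k+p_k^{\rm QN})-x_k$. If this vector is zero, let $d_k=P(x_k-p_k^{\rm QN})-x_k$ instead.
> 3. For $\lambda=1,\sigma,\sigma^2,\dots$, try (2.1) on $x_k+\lambda d_k$ and $x_k-\lambda d_k$, in this order, and then try (2.2) on them in the same order. Skip points outside $\Omega$. The first point to pass a test is $x_{k+1}$, and its steplength is $\lambda_k$.
> 4. Stop if $F_{k+1}=0$.

The search in Step 3 is finite. By convexity, $x_k+\lambda d_k\in\Omega$ for $\lambda\in[0,1]$. Since $F_k\ne0$, this point satisfies both inequalities in (2.2) strictly at $\lambda=0$. By continuity, it satisfies them for all small $\lambda>0$.

## 3. Complexity analysis.

Given $\epsilon_F\in(0,1)$, the termination criterion of [6] at iteration $k\geq 1$ is

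$$\|F_k\|\le\epsilon_F\qquad\text{or}\qquad\lambda_{k-1}\le\epsilon_\ell. \tag{3.1}$$

A stop in Step 4 is a special case of (3.1).

### 3.1. Iteration complexity.

The next statement is [6, Theorem 3.5], with the bound lowered by one.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\|F_0\|>\epsilon_F$. Set*

$$k_\dagger=\left\lceil\log_{1-\alpha}\frac{\epsilon_F}{e^\eta\|F_0\|}\right\rceil, \tag{3.2}$$

*and let $k_*$ be the least positive integer such that*

$$\eta_{k-1}\le\alpha(1-\gamma)\epsilon_\ell\qquad\text{for all }k\ge k_*. \tag{3.3}$$

*Then Algorithm 1 meets (3.1) within $N=k_\dagger+k_*-1$ iterations.*

Note that $k_\dagger\ge1$, and that $k_*$ exists because $\eta_k\to0$.

*Proof.* Suppose that (3.1) fails for $k=1,\dots,N$, and let $r_k=\|F_k\|/\|F_{k-1}\|$. For $k<k_*$, either test gives $r_k\le1+\eta_{k-1}\le e^{\eta_{k-1}}$. For the $k_\dagger$ indices $k=k_*,\dots,N$, (3.3) and $\lambda_{k-1}>\epsilon_\ell$ give

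$$1+\eta_{k-1}-\alpha\lambda_{k-1}<1-\alpha\gamma\epsilon_\ell, \tag{3.4}$$

so $x_k$ cannot have passed (2.2). It therefore passed (2.1), and $r_k\le1-\alpha$. Hence, by (3.2),

$$\|F_N\|=r_1\cdots r_N\,\|F_0\|\le e^\eta(1-\alpha)^{k_\dagger}\|F_0\|\le\epsilon_F,$$

a contradiction. □

**Remark.** Let $\delta=\alpha(1-\gamma)\epsilon_\ell$, and let $\nu$ be the number of indices $k\geq 0$ with $\eta_k>\delta$. The same proof works with $N=k_\dagger+\nu$. Indeed, (3.4) then holds for at least $k_\dagger$ of the indices $1,\dots,N$, and $r_k\le e^{\eta_{k-1}}$ for the others. Since $\nu\le k_*-1$, this bound is never worse than that of Theorem 3.1. Since $\nu\le\eta/\delta$, it also gives the bound $k_\dagger+\eta/\delta$, which depends on $\{\eta_k\}$ only through $\eta$.

**Example.** Take the data used in [6]: $\alpha=10^{-4}$, $\gamma=1/2$, $\epsilon_F=\epsilon_\ell=10^{-6}$, $\|F_0\|=1$, $\eta_k=(k+1)^{-2}$ and $\eta=\pi^2/6$. Then $k_\dagger=154597$. The inequality in (3.3) reads $k^2\ge2\cdot10^{10}$, so $k_*=141422$, rather than the value $70711$ reported there. The bound is $296018$ iterations.

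### 3.2. Attainment of the bound.

The proof above ignores any decrease achieved before iteration $k_*$. We now show that this loses nothing for a bound expressed in terms of $k_\dagger$ and $k_*$ alone. As in the slow examples of Cartis, Gould and Toint [1], we prescribe the iterates and fit the data to them.

**Theorem 3.2.** *Let $\alpha,\gamma\in(0,1)$, let $a,b$ be positive integers, and consider $F(x)=x$ on $\Omega=\mathbb R$ with $x_0=1$. There exist $\sigma,\epsilon_\ell,\epsilon_F\in(0,1)$, nonzero scalars $B_k$, and $\{\eta_k\}$, $\eta$ satisfying Assumption 2.1, such that $k_*=a$, $k_\dagger=b$, and Algorithm 1 first meets (3.1) at iteration $a+b-1$.*

*Proof.* Let $\epsilon_F=(1-\alpha)^{b-1/2}$. Choose $\sigma\in(0,\alpha/3)$ so small that, with $q=1-\alpha(1+\sigma)$ and $\eta=a\alpha\sigma$,

$$q>0,\qquad e^{\eta}(1-\alpha)^b<\epsilon_F<q^{\,b-1}. \tag{3.5}$$

This is possible because these strict inequalities hold at $\sigma=0$. They imply $(1-\alpha)^b<e^{-\eta}\epsilon_F<(1-\alpha)^{b-1}$, so $k_\dagger=b$.

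Let $\epsilon_\ell=\sigma/2$, so that $\delta=\alpha(1-\gamma)\epsilon_\ell<\alpha\sigma/2$, and define

$$(\eta_k,q_k)=\begin{cases}(\alpha\sigma,\,-1),&0\le k<a-1,\\ (2^{-k}\delta,\,q),&k\ge a-1,\end{cases}\qquad B_k=\frac{\sigma}{1-q_k}.$$

Then $\sum_k\eta_k\le(a-1)\alpha\sigma+2\delta<\eta$. Also, $\eta_{k-1}\le\delta$ exactly when $k\ge a$, so $k_*=a$.

Suppose $x_k\ne0$. The search direction is $d_k=-(1-q_k)x_k/\sigma$. Since $1-q_k>\alpha>3\sigma$, we have

$$|x_k\pm d_k|>2|x_k|>(1+\eta_k)|x_k|,$$

and $\lambda=1$ is rejected. At $\lambda=\sigma$ the trial points are $q_kx_k$ and $(2-q_k)x_k$, in this order.

- If $k<a-1$, they are $-x_k$ and $3x_k$. Neither passes (2.1), and the first passes (2.2) because $1+\eta_k-\alpha\sigma=1$.
- If $k\ge a-1$, the first passes (2.1) with equality.

By induction, $\lambda_k=\sigma>\epsilon_\ell$ and $x_{k+1}=q_kx_k\neq0$ for every $k$. For $k\le a+b-2$, (3.5) now gives

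$$|F_k|=q^{\max\{0,\,k-a+1\}}\ge q^{\,b-1}>\epsilon_F.$$

Thus (3.1) fails before iteration $a+b-1$, and by Theorem 3.1 it holds at that iteration. □

The construction uses the freedom that Algorithm 1 allows in its parameters and in $B_k$. It does not show that the bound is attained for every parameter setting, or for a particular secant update.

## 4. Conclusions.

The complexity theorem of [6] follows from one comparison of the two sides of (2.2) and one product of residual ratios, with no need to track the successful iterations. The argument gives $k_\dagger+k_*-1$ iterations, and no smaller function of $k_\dagger$ and $k_*$ is valid for all instances of Algorithm 1. As in [6], the bound concerns the criterion (3.1), so a run may end with a small steplength while the residual is still large.

## REFERENCES

[1] C. Cartis, N.I.M. Gould, Ph.L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

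[2] M.L.N. Gonçalves, F.R. Oliveira, *On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems*, arXiv:1806.01669, 2018.

[3] G.N. Grapiglia, F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*, Comput. Appl. Math., 40 (2021), Article 259.

[4] G.N. Grapiglia, E.W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, arXiv:1911.06072, 2019.

[5] D.H. Li, M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., 13 (2000), pp. 181–201.

[6] L. Marini, B. Morini, M. Porcelli, *Quasi-Newton methods for constrained nonlinear systems: complexity analysis and applications*, Comput. Optim. Appl., 71 (2018), pp. 147–170.

[7] B. Morini, M. Porcelli, Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Math. Comput., 87 (2018), pp. 1327–1351.
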